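# Pooling User Contributions: A Nearly Quadratic Penalty in Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn with user-level differential privacy is to cap each user's contribution, pool the remaining examples, and run a learner that protects every set of examples as large as the cap. The cap is known to introduce bias. Pooling appears harmless, at least when users may hold arbitrary data, since a user's examples could then be anything. We show that it can be very costly. For pure differential privacy with fixed $\epsilon\le1$, we construct a finite learning problem on which $N$ equally active users with arbitrary data distributions allow excess risk $O(\log N/N)$ in the limit of unlimited data. Every pooled algorithm has constant worst-case excess risk on this problem, even if it reweights examples according to who contributed them, and needs $\Omega(N^2/\log N)$ users to catch up. We also show that, for fixed $\epsilon$, this penalty is the largest possible up to constants: in the same limit and for every bounded loss, if excess risk $\alpha$ is attainable with $N$ equally active users, then a pooled algorithm attains $2\alpha$ with $\lceil N/\alpha\rceil$.

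## 1. Introduction

A differentially private learner must hide the presence of each user, however many examples that user supplies. Amin et al. (2019) analyzed the usual way of meeting this requirement. One keeps at most $\tau$ examples per user and passes the resulting $n_\tau$ examples to a private empirical risk minimization (ERM) algorithm. Their bound on the excess risk has a bias term, a sampling term, and a noise term $F$ that depends on $\tau/n_\tau$. In general the first and last cannot both be driven to zero, and they call the error that remains with unlimited data the *cost of privacy*. They ask whether better preprocessing could reduce it.

Their theorem accepts any learner. The learners they propose, however, are algorithms for one example per user with the noise rescaled by $\tau$. Such a learner never sees who contributed what. It therefore protects *every* set of $\tau$ examples, although only a few of those sets belong to actual users. We call a learner with this property *pooled*.

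When users have similar distributions, pooling is known to be wasteful. When their data is arbitrary, it is natural to expect that nothing is lost, because an adversary who chooses the data also chooses how it is divided among users. In this paper we show that this expectation is false, and we determine how false it can be. We work with pure differential privacy, and in this overview we fix $\epsilon\le 1$.

Our main result is a finite hypothesis class $H$ for which, over a wide range of $\tau/n_\tau$, the noise term of every pooled learner is at least of order $(\tau/n_\tau)\log|H|$. A learner that uses identities achieves order $(\tau/n_\tau)\log\log|H|$ on *every* dataset in this range. As a consequence, pooling can raise the cost of privacy for $N$ equally active users from $O(\log N/N)$ to a constant, and nearly $N^2$ users are needed to make up the difference. No choice of cap, or of weights based on user identities, avoids this.

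A short converse shows that the example is extremal. For every bounded loss, the pooled cost of privacy for a population is at most the optimal cost for $N$ equally active users plus the share of data held by the population's $N$ most active users.

The example is a random construction, and our learner enumerates an exponentially large class. We make no claim that pooling is suboptimal for familiar problems such as regularized logistic regression.

### 1.1. Related Work

Several papers refine the first stage of the procedure. Epasto et al. (2020) replace truncation by weighting, while Liu et al. (2023) and Rameshwar & Tandon (2025) optimize clipping rules for histograms and means. Our lower bound allows arbitrary identity-based weights, followed by an arbitrary pooled learner. Chua et al. (2024) and Charles et al. (2024) compare example-level and user-level versions of private gradient descent. Those are comparisons between particular algorithms, whereas ours is between the best algorithms of each kind.

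The closest work obtains gains by assuming that users have identical or nearly identical distributions (Levy et al., 2021; Ghazi et al., 2021; 2023). In particular, Ghazi et al. (2023) clip each user's contribution to each score in the exponential mechanism of McSherry & Talwar (2007). For realizable PAC learning to error $\alpha$ from i.i.d. data, this saves up to a factor of about $1/\alpha$ in the number of users. Our learner uses their clipped score. What is new is a problem on which the saving survives with no assumption on the data.

Levy et al. (2021) show that error does not vanish with a fixed number of users. They also observe that worst-case ERM with $N$ users is at least as hard as ERM with $N$ single examples, since each user may repeat one example. Group privacy gives an upper bound from ERM with $N\tau$ examples and privacy $\epsilon/\tau$. These bounds agree when the error depends only on the product of the sample size and the privacy parameter. We show that they can be far apart, with the upper bound being the loose one.

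We borrow several other ideas. The lower bound is a packing argument (Hardt & Talwar, 2010). It exploits an asymmetry between deleting and adding data that also appears in robust learning (Ben-David et al., 2023). Our construction uses the random coding argument for list decoding (Elias, 1991), and a variant of the random energy model (Derrida, 1981) with logarithmic offsets like those in the Poisson representation of Li & El Gamal (2018). That private selection is easier when few candidates are nearly optimal is familiar from Chaudhuri et al. (2014). Our converse adapts an argument of Beimel et al. (2019), who use a private learner's output on a fixed dataset as a prior.

## 2. Preliminaries

A learning problem consists of a domain $\mathcal Z$, a hypothesis class $H$, and a measurable loss $L:H\times\mathcal Z\to[0,1]$. A dataset $\mathcal S$ is a finite list of examples, each attributed to a user. It is *$\tau$-bounded* if no user has more than $\tau$ examples. We write $\mathcal L_{\mathcal S}(h)$ for the average loss of $h$ on $\mathcal S$.

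**Definition 1.** *Two datasets are neighbors if one results from deleting all examples of one user from the other. An algorithm $\mathcal A$ is $\epsilon$-differentially private if, for all neighbors $\mathcal S,\mathcal S'$ and all measurable $U\subseteq H$,*
$$\Pr(\mathcal A(\mathcal S)\in U)\le e^\epsilon\Pr(\mathcal A(\mathcal S')\in U).\tag{1}$$

To cover weighting as well as truncation, we allow examples to carry nonnegative weights. An ordinary sample has unit weights.

**Definition 2.** *A learner is $(\epsilon,\tau)$-pooled if (1) holds whenever one sample results from deleting examples of total weight at most $\tau$ from the other, regardless of who contributed them.*

With unit weights, a learner that is $(\epsilon/\tau)$-private for single examples is $(\epsilon,\tau)$-pooled, by group privacy. So is any learner that ignores identities and is $\epsilon$-private on $\tau$-bounded datasets, since the deleted examples can be attributed to a single user. This includes output perturbation (Chaudhuri et al., 2011) and the exponential mechanism on the empirical risk, when calibrated to the cap.

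We will use the following standard fact. Suppose that a learner samples $h$ with density proportional to $e^{-\Psi(h)}$ relative to a fixed distribution. If a change of input moves all values $\Psi(h)$ by amounts lying in one interval of length $\epsilon$, then (1) holds for the two inputs.

## 3. A Simple Example

We first describe the source of the gap informally. Choose $2^k$ random subsets of a large domain, each of density about $\beta$. Suppose that the data is uniform outside one of these subsets, which we call a *hole*, and that failing to name the hole costs about $\beta$.

With $N$ equal contributions, any hole can be made from uniform data by deleting about $\beta N$ users' worth of examples. A pooled learner must hide each of these $2^k$ deletions, so it fails unless $\epsilon\beta N\gtrsim k$. But if each user has many uniform examples, making a hole requires changing *all* $N$ users. A learner that asks how many users avoid a set therefore has $1/\beta$ times as much evidence.

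This is not yet a worst-case separation. If each user repeats a single example, a hole really can be made by deleting about $\beta N$ users. Notice, though, that such a dataset is concentrated on few points. We will add hypotheses, called *detectors*, that beat the holes whenever the data is concentrated.

Two difficulties remain. We must show that few holes look plausible on *any* dataset that is not concentrated, however it is divided among users. We must also make the detectors, of which there are exponentially many, easy to select among on *every* dataset.

## 4. Setting and Main Results

We use the sampling model of Amin et al. (2019). Each of $n$ examples is generated independently, by drawing a user $J_i$ from a participation distribution $P=(p_1\ge p_2\ge\cdots)$ and then drawing $z_i$ from that user's distribution $D^{J_i}$. The risk $\mathcal L(h)$ is the expected loss under $D=\sum_jp_jD^j$. We write $U_N$ for the uniform distribution on $N$ users.

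Let $n_j$ be the number of examples from user $j$. Let $\mathcal S_\tau$ keep the first $\tau$ examples of each user, and let $n_\tau=|\mathcal S_\tau|$. For $\tau=\lceil\tau_0n\rceil$ with $\tau_0>0$ fixed, the law of large numbers and dominated convergence give
$$\frac{n-n_\tau}{n}=\sum_j\frac{(n_j-\tau)_+}{n}\longrightarrow b(\tau_0):=\sum_j(p_j-\tau_0)_+\quad\text{in }L^1.\tag{2}$$

**Definition 3.** *A pooled algorithm looks at the identities $J_1,\dots,J_n$ and chooses, possibly at random, a weight for each example, a cap $\tau>0$ that is at least every user's total weight, and an $(\epsilon,\tau)$-pooled learner. It then runs this learner on the weighted sample.*

**Definition 4.** *The cost of privacy is*
$$C_\epsilon(P)=\limsup_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{(D^j)}\Big(\mathbb E\,\mathcal L(\mathcal A(\mathcal S))-\inf_{h\in H}\mathcal L(h)\Big),$$
*where $\mathcal A$ may have $n$ and $P$ as parameters but must be $\epsilon$-differentially private on all datasets. The pooled cost $C^{\rm pool}_\epsilon(P)$ further requires $\mathcal A$ to be pooled.*

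Our main theorem compares the two kinds of learner on one problem.

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. Let $0<\epsilon\le1$, let $k\ge k_0$ be an integer, and put*
$$\lambda=\frac{72k}{\epsilon},\qquad \ell=\ln\lambda,\qquad t_0=\frac{\epsilon}{18\lambda}=\frac{\epsilon^2}{1296k}.$$
*There is a learning problem with finite $\mathcal Z$ and $\lambda\le\ln|H|\le\lambda+1$ for which both statements below hold.*

*(a) For every $\tau$ there is a learner that is $\epsilon$-differentially private on $\tau$-bounded datasets and has the following guarantee. On every $\tau$-bounded $\mathcal S$ with $\tau/|\mathcal S|\le t_0$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal S}(h_{\rm priv})\le\min_{h\in H}\mathcal L_{\mathcal S}(h)+\frac{12\tau}{\epsilon|\mathcal S|}\Big(11\ell+\ln\frac1\delta\Big).$$

*(b) For every $t\ge700\epsilon^2\ell/k^2$ there is a family of $2^k$ distributions on $\mathcal Z$ with the following property. Fix any $n$, any $\tau>0$, and any weights $a_1,\dots,a_n\in[0,\tau]$ with $t\sum_ia_i\le\tau$. Given $n$ i.i.d. examples with these weights, every $(\epsilon,\tau)$-pooled learner has expected excess risk at least*
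$$2^{-16}\min\{1,\ kt/\epsilon\}$$
*on average over the family.*

Part (a) is an $F$-utility guarantee in the sense of Amin et al. Integrating its tail bounds the expected excess empirical risk by
$$\frac{144\,\ell\,\tau}{\epsilon|\mathcal S|}.\tag{3}$$
With $t=\tau/|\mathcal S|$, the two parts therefore differ by a factor of order $k/\ell$ throughout the range $700\epsilon^2\ell/k^2\le t\le t_0$. Since $H$ is finite, part (b) also bounds the worst-case expected excess *empirical* risk from below, up to $O(\sqrt{\lambda/n})$, when the weights are one.

The second theorem limits what any such example can achieve.

**Theorem 2.** *For every learning problem, every $\epsilon>0$, every $N$, and every $P$,*
$$C^{\rm pool}_\epsilon(P)\le C_\epsilon(U_N)+\sum_{j\le N}p_j.$$
*In particular, $C^{\rm pool}_\epsilon(U_M)\le C_\epsilon(U_N)+N/M$ for $M\ge N$.*

## 5. Understanding the Construction

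We now define the problem in Theorem 1. Since $\lambda\ge72k_0$, we may assume that $k$ and $\lambda$ exceed any absolute constant.

Let $d=\lceil\lambda^4\rceil$, $\mathcal Z=\{1,\dots,d\}$, and $B=\lambda^9$. A *scale* is a power of two $\beta$ with $12\ell/\lambda\le\beta\le2^{-7}$. There are at most $\lambda$ scales. To each we associate the threshold
$$\theta_\beta=\frac{24\beta}{\lambda}=\frac{\epsilon\beta}{3k}.$$

Each hypothesis $h$ has a *gain* $g_h:\mathcal Z\to[-2,1]$, and its loss is $L(h,z)=(1-g_h(z))/3$. Its gain under a distribution $v$ is $\langle g_h,v\rangle$. There are three kinds of hypotheses, and all random choices are independent.

- The *null* hypothesis has gain $0$.
- For each scale $\beta$ there are $2^k$ *holes*. A hole $h$ has a set $A_h$ containing each point independently with probability $32\beta$, and gain $\beta-\mathbb 1_{z\in A_h}$.
- There are $K=\lfloor e^\lambda\rfloor$ *detectors*. Detector $i$ has a uniformly random $\sigma_i\in\{-1,1\}^d$ and gain $\sigma_i(z)-(\ln i)/\lambda$.

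Thus $e^\lambda\le|H|\le2e^\lambda$. Each of the next three propositions holds with probability tending to one as $\lambda\to\infty$, uniformly in $k$ and $\epsilon$. We fix an outcome for which all three hold. Their proofs are in Appendix B.

The first says that every hole is the clear winner for some distribution. For a hole $h$, let $D_h$ be uniform on $\mathcal Z\setminus A_h$.

**Proposition 1.** *Every hole $h$ of scale $\beta$ has $|A_h|\le64\beta d$. Under $D_h$, the gain of $h$ is $\beta$ and the gain of every other hypothesis is at most $\beta/2$.*

The second describes the detectors. For a nonnegative vector $v$, we measure concentration by
$$T_\beta(v)=\sum_z\big(v(z)-\theta_\beta\big)_+.$$
When $v$ is a distribution, let $\Gamma(v)\in[0,1]$ be the largest gain under $v$ among the detectors and the null hypothesis.

**Proposition 2.** *The following hold for every distribution $v$.*

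*(i) For every $r\ge0$, at most $34\lambda Be^{\lambda r}$ detectors have gain at least $\Gamma(v)-r$.*

*(ii) For every scale $\beta$, if $T_\beta(v)>1/4$ then $\Gamma(v)>\beta$.*

The third is where identities enter. Given a nonnegative vector $x_j$ for each user $j$ and a hole $h$ of scale $\beta$, define
$$X_h=\sum_j\min\{x_j(A_h),\theta_\beta\},\qquad\text{where }x_j(A)=\sum_{z\in A}x_j(z).$$
This is contribution bounding applied separately to each hypothesis. The cap $\theta_\beta$ can be far below a user's share of the data.

**Proposition 3.** *For every scale $\beta$, the following holds for all finite collections of nonnegative vectors $x_j$ with $\|x_j\|_1\le t_0$ whose sum $v$ is a distribution. If $T_\beta(v)\le1/2$, then at most $B$ holes of scale $\beta$ have $X_h\le2\beta$.*

Our learner is an exponential mechanism that penalizes a hole when either $X_h$ or $T_\beta$ is large. Let $\phi(u)=\min\{1,(u-1)_+\}$.

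**Algorithm 1** ERM with a cap for each hypothesis.

> **Input:** a $\tau$-bounded dataset $\mathcal S$ and the cap $\tau$.
>
> 1. Set $m=\max\{|\mathcal S|,\tau/t_0\}$. Let $x_j$ be the histogram of user $j$ divided by $m$, and let $v=\sum_jx_j$.
> 2. For each hole $h$, with scale $\beta$, set $u_h=\max\{X_h/\beta,\ 4T_\beta(v)\}$ and $\mathrm{pen}(h)=k\phi(u_h)$. For all other hypotheses set $\mathrm{pen}(h)=0$.
> 3. **Return** $h$ with probability proportional to
> $$\exp\Big(-\frac{\epsilon}{3\tau}\sum_{z\in\mathcal S}L(h,z)-\mathrm{pen}(h)\Big).$$

## 6. Cost of Privacy

We now let the amount of data grow. For sums, Amin et al. found that the cap should affect about $1/\epsilon$ users. With Algorithm 1 it is enough to cap about $(\ln\ln|H|)/\epsilon$ users, provided that no user is too large.

**Corollary 1.** *For the problem of Theorem 1, let $s=\lceil\ell/\epsilon\rceil$. If $p_1\le t_0/2$, then*
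$$C_\epsilon(P)\le144\sum_{j\le s}p_j.$$

*Proof.* We have $sp_1\le\ell/(18\lambda)<1/4$, so $p_s>0$ and $b(p_s)<1/4$. Run Algorithm 1 on $\mathcal S_\tau$ with $\tau=\lceil p_sn\rceil$. The cap is fixed in advance, so this is private on all datasets.

By (2), the condition $\tau/n_\tau\le t_0$ holds with probability tending to one. In that case (3) bounds the expected total excess loss on $\mathcal S_\tau$ by $144\ell\tau/\epsilon$, and the discarded examples add at most $n-n_\tau$. Dividing by $n$ and using uniform convergence over the finite class $H$ gives
$$C_\epsilon(P)\le144\,sp_s+b(p_s)\le144\sum_{j\le s}p_j.\qquad\square$$

For equally active users we obtain the separation described in the introduction.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for every $0<\epsilon\le1$ and $N\ge1/(c\epsilon^2)$, some finite learning problem satisfies*
$$C_\epsilon(U_M)\le\frac{288\ln N}{\epsilon M}\qquad\text{for all }M\ge N,$$
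$$C^{\rm pool}_\epsilon(U_M)\ge c\min\Big\{1,\frac{\epsilon N}{M}\Big\}\qquad\text{for all }M\le\frac{c\,\epsilon^2N^2}{\ln N}.$$

*Proof.* Apply Theorem 1 with $k=\lfloor\epsilon^2N/2592\rfloor$. For small enough $c$ we have $k\ge k_0$, $k\ge\epsilon^2N/5184$, $\ell\le\ln N$, and $1/N\le t_0/2$. The first bound follows from Corollary 1, since $s\le2\ell/\epsilon$.

For the second, take $t=1/M$, which is at least $700\epsilon^2\ell/k^2$ in the stated range if $c$ is small. Give all users the same distribution, drawn uniformly from the family in Theorem 1(b). Condition on the identities and on the algorithm's choices of weights, cap, and learner. The distribution is still uniform over the family, the examples are i.i.d. from it, and their total weight is at most $M\tau$. Hence the expected excess risk is at least $2^{-16}\min\{1,k/(\epsilon M)\}$, for every $n$. $\square$

Fix $\epsilon$ and let $N$ be large. On this problem, $N$ users allow excess risk $O(\log N/N)$. For any $\alpha$ between order $\log N/N$ and a small constant, a pooled algorithm needs $\Omega(N/\alpha)$ users to reach excess risk $2\alpha$. By Theorem 2, $\lceil N/\alpha\rceil$ users suffice on every problem with $C_\epsilon(U_N)\le\alpha$. The largest possible penalty for pooling is therefore a factor of $\Theta(1/\alpha)$ in the number of users, and one problem exhibits it at all of these accuracies.

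The populations used in the lower bound consist of identical users, so the bias term of Amin et al. is zero on them. The upper bound holds for arbitrary user distributions.

Corollary 2 also holds for a linear loss on a convex set. Replace $H$ by the simplex of distributions over $H$, and note that sampling a vertex from the output preserves both privacy and expected risk.

## 7. Proofs

We begin with two properties of Algorithm 1.

**Lemma 1.** *Algorithm 1 is $\epsilon$-differentially private on $\tau$-bounded datasets.*

*Proof.* Adding a user changes $m$ to some $m'\in[m,m+\tau]$, and $\tau\le t_0m$. We follow the effect on the penalty in two steps.

First, the existing vectors $x_j$ are multiplied by $m/m'\in[1-t_0,1]$. Neither $X_h$ nor $T_\beta(v)$ increases. The former shrinks by at most the factor $1-t_0$, and the latter falls by at most $t_0$, because $\|v\|_1\le1$. So $u_h$ falls to no less than $(1-t_0)u_h-4t_0$. Since $\phi$ is nondecreasing, 1-Lipschitz, and constant on $[2,\infty)$, the penalty falls by at most $6kt_0\le\epsilon/3$.

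Second, a new vector of mass at most $t_0$ is added. Neither statistic decreases, and $u_h$ rises by at most $\max\{\theta_\beta/\beta,4t_0\}=\epsilon/(3k)$. So the penalty rises by at most $\epsilon/3$.

The term $\frac{\epsilon}{3\tau}\sum_zL(h,z)$ rises by between $0$ and $\epsilon/3$. Its sum with the penalty therefore changes by an amount in $[-\epsilon/3,2\epsilon/3]$, an interval of length $\epsilon$. $\square$

**Lemma 2.** *If $\tau/|\mathcal S|\le t_0$, then every empirical risk minimizer has penalty zero, and*
$$\sum_{h\text{ a hole}}e^{-\mathrm{pen}(h)}\le\lambda(B+1).$$

*Proof.* Here $m=|\mathcal S|$, so $v$ is the empirical distribution and $\|x_j\|_1\le t_0$. Suppose that a hole $h$ of scale $\beta$ is a minimizer. It does at least as well as the null hypothesis, so $X_h\le v(A_h)\le\beta$. Its gain is at most $\beta$, so $\Gamma(v)\le\beta$, and Proposition 2(ii) gives $T_\beta(v)\le1/4$. Thus $u_h\le1$ and its penalty is zero.

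A hole with penalty below $k$ has $u_h<2$, meaning that $X_h<2\beta$ and $T_\beta(v)<1/2$. By Proposition 3 there are at most $B$ such holes at each scale. The remaining holes at that scale contribute at most $2^ke^{-k}\le1$ to the sum. $\square$

**Proof of Theorem 1(a).** Privacy is Lemma 1. Let $v$ be the empirical distribution, and set
$$r(h)=\max_{h'}\langle g_{h'},v\rangle-\langle g_h,v\rangle,\qquad\eta=\frac{\epsilon|\mathcal S|}{9\tau}\ge2\lambda.$$
The algorithm samples $h$ in proportion to $e^{-\eta r(h)-\mathrm{pen}(h)}$. By Lemma 2, the normalizing constant is at least one.

The best gain is at least $\Gamma(v)$, so Proposition 2(i) gives
$$\sum_{h\text{ a detector}}e^{-3\lambda r(h)/2}\le\int_0^\infty\frac{3\lambda}{2}e^{-3\lambda r/2}\cdot34\lambda Be^{\lambda r}\,dr=102\lambda B.$$
Since $3\eta/4\ge3\lambda/2$, adding the holes and the null hypothesis yields
$$\sum_{h\in H}e^{-3\eta r(h)/4-\mathrm{pen}(h)}\le102\lambda B+\lambda(B+1)+1\le\lambda^{11}.$$
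It follows that $\Pr(r(h_{\rm priv})\ge r)\le\lambda^{11}e^{-\eta r/4}$. Take $r=4(11\ell+\ln(1/\delta))/\eta$, and recall that the excess empirical risk is $r(h_{\rm priv})/3$. $\square$

**Proof of Theorem 1(b).** Let $\beta$ be the largest power of two not exceeding $\min\{2^{-7},kt/(2048\epsilon)\}$. The assumption on $t$ gives
$$\beta\ge\min\Big\{2^{-7},\frac{kt}{4096\epsilon}\Big\}\ge\frac{\epsilon\ell}{6k}=\frac{12\ell}{\lambda},$$
so $\beta$ is a scale. Our family consists of the distributions $D_h$ for the $2^k$ holes of this scale.

Let $\mathcal S^0$ consist of $n$ uniform examples with the given weights. Form $\mathcal S^h$ by replacing each example that lies in $A_h$ with a fresh draw from $D_h$ of the same weight. The examples of $\mathcal S^h$ are then i.i.d. from $D_h$. By Proposition 1, the total replaced weight $R$ has expectation at most $64\beta\tau/t$. So $R\le256\beta\tau/t$ with probability at least $3/4$.

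Starting from singletons, merge groups of replaced examples as long as some two have combined weight at most $\tau$. At most one final group has weight $\tau/2$ or less, so there are at most $2R/\tau+1$ groups. We can turn $\mathcal S^0$ into $\mathcal S^h$ by deleting each group and inserting its replacement. When $R\le256\beta\tau/t$, the number of these steps is at most
$$\frac{1024\beta}{t}+2\le\frac{k}{2\epsilon}+2.$$
Applying Definition 2 at each step, any $(\epsilon,\tau)$-pooled learner $\mathcal A$ satisfies
$$\Pr(\mathcal A(\mathcal S^h)=h)\le\frac14+e^{k/2+2}\Pr(\mathcal A(\mathcal S^0)=h).$$
The average of the right side over the $2^k$ holes is at most $1/4+e^{k/2+2}2^{-k}\le1/2$.

By Proposition 1, every output other than $h$ has excess risk at least $\beta/6$ under $D_h$. The average excess risk is thus at least $\beta/12\ge2^{-16}\min\{1,kt/\epsilon\}$. $\square$

**Proof of Theorem 2.** Fix $\alpha>C_\epsilon(U_N)$. For some sample size there is a private algorithm $\mathcal A$ with expected excess risk at most $\alpha$ on every population with participation distribution $U_N$. Let $Q$ be its output distribution on the empty dataset.

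Now consider a population with participation distribution $P$ and overall distribution $D$. Let $\rho$ be the output distribution of $\mathcal A$, averaged over its sample, when all of its $N$ users have distribution $D$. Then $\mathbb E_\rho\mathcal L\le\inf_h\mathcal L(h)+\alpha$. Deleting the $N$ users one at a time shows that $\rho\le e^{\epsilon N}Q$, and hence $\mathrm{KL}(\rho\|Q)\le\epsilon N$.

Fix $\tau_0>p_N$ and set $\tau=\lceil\tau_0n\rceil$. Our algorithm forms $\mathcal S_\tau$ and samples from
$$\pi(dh)\propto\exp\Big(-\frac\epsilon\tau\sum_{z\in\mathcal S_\tau}L(h,z)\Big)Q(dh).$$
Deleting any $\tau$ examples moves the exponent by an amount in $[0,\epsilon]$, so this algorithm is both pooled and private. It does not depend on $D$.

By the Gibbs variational principle, $\pi$ minimizes $\mathbb E_{\nu}\sum_{z\in\mathcal S_\tau}L(h,z)+\frac\tau\epsilon\mathrm{KL}(\nu\|Q)$ over distributions $\nu$. Comparing with $\rho$ and restoring the discarded examples gives
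$$\mathbb E_\pi\mathcal L_{\mathcal S}\le\mathbb E_\rho\mathcal L_{\mathcal S}+\frac{N\tau}{n}+\frac{n-n_\tau}{n}.$$
The first term on the right has expectation $\mathbb E_\rho\mathcal L$. Since $d\pi/dQ\le e^{\epsilon/\tau_0}$, we also have
$$\mathbb E_{\mathcal S}\mathbb E_\pi|\mathcal L-\mathcal L_{\mathcal S}|\le e^{\epsilon/\tau_0}\,\mathbb E_Q\mathbb E_{\mathcal S}|\mathcal L-\mathcal L_{\mathcal S}|\le\frac{e^{\epsilon/\tau_0}}{\sqrt n}.$$
These bounds are uniform in the user distributions, so (2) gives $C^{\rm pool}_\epsilon(P)\le\alpha+N\tau_0+b(\tau_0)$. Finally, let $\alpha\downarrow C_\epsilon(U_N)$ and $\tau_0\downarrow p_N$, and note that $Np_N+b(p_N)=\sum_{j\le N}p_j$. $\square$

## 8. Conclusion

User identities can remain valuable after contributions have been bounded, even when contributions are balanced and the data is arbitrary. For pure differential privacy with fixed $\epsilon\le1$ and unlimited data, discarding them can multiply the number of users needed for excess risk $O(\alpha)$ by order $1/\alpha$, and by no more.

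Our two bounds on this penalty differ by a factor of order $1/\epsilon$, which matters when $\epsilon$ is small. The lower bound also relies on packing, and on a loss for which deleting data is more powerful than adding it. We do not know whether a polynomial gap exists for binary classification, or under approximate differential privacy with an additive parameter that is inverse polynomial in the number of users.

## A. Concentration bounds

If $Y$ is binomial with mean $\mu$ and $a\ge0$, then Markov's inequality applied to $e^Y$ and $e^{-Y}$ gives
$$\Pr(Y\ge2\mu+a)\le e^{-\mu/8-a},\qquad\Pr(Y\le\mu/2-a)\le e^{-\mu/8-a}.\tag{4}$$
By Hoeffding's inequality, the average of $m$ independent uniform signs exceeds $s>0$ with probability at most $e^{-ms^2/2}$. We also need the lower tail of a self-bounding function.

**Lemma 3** (Boucheron et al., 2000)**.** *Let $A$ contain each element of a finite set independently. Suppose that $f\ge0$ satisfies, for every subset $A$ and element $z$,*
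$$0\le f(A)-f(A\setminus\{z\})\le\theta,\qquad\sum_{z\in A}\big(f(A)-f(A\setminus\{z\})\big)\le f(A).$$
*Then, with $\mu=\mathbb Ef(A)$, we have $\Pr(f(A)\le\mu/2)\le e^{-\mu/(8\theta)}$.*

## B. Properties of the construction

**Proof of Proposition 1.** Every scale satisfies $\beta\ge12/\lambda$, so $\beta d\ge\lambda^3$ and $\beta^2d\ge144\lambda^2$. Fix a hole $h$ of scale $\beta$. Each of the following events has probability at most $e^{-\lambda^2}$.

- $|A_h|>64\beta d$. This follows from (4), as the mean is $32\beta d$.
- $|A_{h'}\setminus A_h|<\beta'd$, for a given hole $h'\ne h$ of scale $\beta'$. This follows from (4), as the mean is $32\beta'(1-32\beta)d\ge24\beta'd$.
- $|A_h|\le d/2$ and $\langle\sigma_i,D_h\rangle>\beta/2$, for a given detector $i$. Conditionally on $A_h$, Hoeffding's inequality gives the bound $e^{-\beta^2d/16}$.

Over all $h$ there are at most $|H|^2\le4e^{2\lambda}$ such events, so with probability tending to one none occurs. Then $|A_h|\le64\beta d\le d/2$, and under $D_h$ every detector has gain at most $\beta/2$. Another hole $h'$ has gain $\beta'-D_h(A_{h'})\le0$, the null hypothesis has gain $0$, and $h$ has gain $\beta$. $\square$

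**Proof of Proposition 2.** Call $R\subseteq\{-1,1\}^d$ a halfspace if it has the form $\{\sigma:\langle\sigma,v\rangle\ge s\}$. Let $\mu(R)$ be its uniform measure, and let $I_m(R)$ count the indices $i\le m$ with $\sigma_i\in R$. By Sauer's lemma there are at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ halfspaces. By (4), except with probability $2K2^{(d+1)^2}e^{-B}=o(1)$,
$$\frac{m\mu(R)}2-B\le I_m(R)\le2m\mu(R)+B\tag{5}$$
for all halfspaces $R$ and all $m\le K$. Assume that this holds.

Fix $v$, and write $\Gamma=\Gamma(v)$ and $R_s=\{\sigma:\langle\sigma,v\rangle\ge s\}$. We claim that
$$\mu(R_s)\le4Be^{-\lambda(s-\Gamma)}\quad\text{for all }s.\tag{6}$$
Put $w=e^{\lambda(s-\Gamma)}$. The claim is immediate if $s>1$ or $w\le2$. Otherwise $m=\lceil w\rceil-1$ satisfies $w/2\le m<w\le e^\lambda$, so $m\le K$. A detector $i\le m$ with $\sigma_i\in R_s$ would have gain greater than $s-(\ln w)/\lambda=\Gamma$, which is impossible. Hence $I_m(R_s)=0$, and (5) gives $\mu(R_s)\le2B/m\le4B/w$.

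For (i), divide the indices into at most $2\lambda$ blocks $[m,2m)$, where $m$ is a power of two. A detector in this block with gain at least $\Gamma-r$ has $\sigma_i\in R_s$ for $s=\Gamma-r+(\ln m)/\lambda$. By (5) and (6), the number of these detectors is at most
$$4m\mu(R_s)+B\le16Be^{\lambda r}+B\le17Be^{\lambda r}.$$
Summing over the blocks proves (i).

For (ii), let $\sigma$ be uniform. Integrating (6) gives
$$\mathbb E\,e^{\lambda(\langle\sigma,v\rangle-\Gamma)}\le1+\int_\Gamma^1\lambda e^{\lambda(s-\Gamma)}\mu(R_s)\,ds\le1+4\lambda B\le\lambda^{11}.$$
The coordinates of $\sigma$ are independent, so this says
$$\lambda\Gamma\ge\sum_z\ln\cosh(\lambda v(z))-11\ell.$$
The function $(\ln\cosh y)/y$ is increasing for $y>0$ and is at least $y/3$ on $(0,1]$. Since $\lambda\theta_\beta=24\beta\le1$, every point with $v(z)>\theta_\beta$ satisfies $\ln\cosh(\lambda v(z))\ge8\beta\lambda v(z)$. If $T_\beta(v)>1/4$, these points have total mass above $1/4$. Then $\lambda\Gamma\ge2\beta\lambda-11\ell>\beta\lambda$, because $\beta\lambda\ge12\ell$. $\square$

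**Proof of Proposition 3.** Fix a scale $\beta$, and write $\theta=\theta_\beta$ and $q=\lfloor\lambda^2\rfloor$. We first reduce an arbitrary collection $(x_j)$ to one of finitely many, by three operations that cannot increase any $X_h$.

1. Merge users greedily into groups of mass at most $2t_0$, all but one of mass at least $t_0$. There are at most $1/t_0+1\le\lambda^2/4+1\le q$ groups. Merging cannot increase $X_h$, because $y\mapsto\min\{y,\theta\}$ is subadditive.
2. At each point $z$ with total mass above $\theta$, scale the entries down so that the total is $\theta$. This removes mass $T_\beta(v)\le1/2$.
3. Round every entry down to a multiple of $1/(4qd)$. This removes mass at most $1/4$.

After padding with zero vectors, we have $y_1,\dots,y_q$ with entries on this grid such that
$$\|y_j\|_1\le2t_0,\qquad\sum_jy_j(z)\le\theta\ \text{ for all }z,\qquad\sum_j\|y_j\|_1\ge\frac14.\tag{7}$$
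There are at most $(4qd+1)^{qd}\le e^{\lambda^7}$ such arrays.

Fix one of them and put $f(A)=\sum_j\min\{y_j(A),\theta\}$. By (7), deleting a point lowers $f$ by at most $\theta$. For $z\in A$ and $y_j(A)>0$, concavity shows that deleting $z$ lowers the $j$th term by at most the fraction $y_j(z)/y_j(A)$ of its value. Summing over $z$ and $j$ verifies the second condition of Lemma 3.

Let $A$ contain each point independently with probability $\gamma=32\beta$, and put $Y_j=y_j(A)$. Then $\mathbb EY_j=\gamma\|y_j\|_1$. Using (7) and $2\gamma t_0\le\theta$,
$$\mathbb EY_j^2\le\gamma\theta\|y_j\|_1+\gamma^2\|y_j\|_1^2\le2\gamma\theta\|y_j\|_1.$$
Since $\min\{y,\theta\}\ge y-y^2/(4\theta)$, it follows that
$$\mathbb Ef(A)\ge\frac\gamma2\sum_j\|y_j\|_1\ge4\beta.$$
Lemma 3 now gives
$$\Pr(f(A)\le2\beta)\le e^{-\beta/(2\theta)}=e^{-3k/(2\epsilon)}\le4^{-k}.$$

The $2^k$ sets of scale $\beta$ are independent. The probability that more than $B$ of them satisfy $f(A_h)\le2\beta$ is therefore at most $(2^k4^{-k})^{\lfloor B\rfloor+1}\le2^{-B}$. A union bound over all arrays and scales gives failure probability at most $\lambda e^{\lambda^7}2^{-\lambda^9}=o(1)$. Outside this event the proposition holds, since the array obtained from $(x_j)$ satisfies $f(A_h)\le X_h$ for every hole $h$ of scale $\beta$. $\square$
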